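\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\begin{document}
\title{Optimality of the lossless dual-NOPA coherent feedback scheme among $2\times2$ scattering matrices: a short proof in the infinite bandwidth limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is to give a short proof of an optimality theorem of Shi and Nurdin on EPR entanglement generated by two nondegenerate optical parametric amplifiers (NOPAs). The NOPAs are identical, have infinite bandwidth, and are coupled through a $2\times2$ unitary scattering matrix. The theorem states that, without losses, the matrix exchanging the two signals is locally optimal when the normalized pump amplitude $x$ lies in $(\sqrt5-2,\sqrt2-1)$. We replace the computer-assisted Hessian calculation by one application of the triangle inequality, which shows that this matrix is the unique global optimum for all $x\in(0,\sqrt2-1)$. The same conclusion holds with losses, provided that the channels have nonzero transmission and the loss rate of each NOPA does not exceed its effective pump amplitude. We also recover the result that the matrix is a critical point whenever the model is well defined.
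\end{abstract}

\section{Introduction}
\label{sec:intro}
Two propagating optical fields exhibit Einstein-Podolsky-Rosen (EPR) entanglement when suitable joint quadratures of the pair fluctuate less than they would in the vacuum. Such pairs are a basic resource for continuous-variable quantum communication \cite{Braunstein2005}. A standard source is the nondegenerate optical parametric amplifier (NOPA), in which a pumped nonlinear crystal couples two cavity modes \cite{Ou1992}.

In \cite{SNqip}, Shi and Nurdin proposed placing two NOPAs at distant sites and feeding one output of each into the other. At equal pump power, this dual-NOPA coherent feedback scheme gives stronger entanglement than one NOPA or a cascade of two. In \cite{SNphase} they showed, using computer algebra, that phase shifts in the two channels degrade the entanglement. In \cite{SNacc} they numerically optimized a larger class of networks, described by a $6\times6$ unitary matrix, and found one that outperforms the scheme.

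In a subsequent work \cite{SNlocal}, they let the two feedback signals pass through an arbitrary $2\times2$ unitary matrix $\tilde S$ and studied the sum $V(\tilde S)$ of the two-mode squeezing spectra in the infinite bandwidth limit. The original scheme corresponds to the exchange matrix $\tilde S_{cfb}$. They proved that $\tilde S_{cfb}$ is a critical point of $V$, with or without losses \cite[Theorem 4.1]{SNlocal}. Their main result is that, without losses, it is a local minimizer when the normalized pump amplitude $x$ lies in $(\sqrt5-2,\sqrt2-1)$ \cite[Theorem 4.2]{SNlocal}. The proof expands $V$ to second order on a Stiefel manifold, following \cite{Manton2002}, and finds the eigenvalues of an $8\times8$ Hessian with Mathematica. Whether another $\tilde S$ performs better was left open. We know of no other proof of this theorem. The later paper \cite{SNchain} gives entanglement formulae for a chain of NOPAs with fixed connections, and the bound of Harwood and Serafini \cite{Harwood2019} for interferometric coherent feedback concerns a different quantity, the steady-state in-loop squeezing.

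In this paper, we prove both theorems of \cite{SNlocal} without computing a derivative. In quadrature form, one trip around the feedback loop is a scalar times an orthogonal matrix. The triangle inequality then bounds the response of the closed loop, and $\tilde S_{cfb}$ is exactly the case of equality. It follows that, without losses, $\tilde S_{cfb}$ is the unique global minimizer among $2\times2$ unitary matrices for every $x\in(0,\sqrt2-1)$. One more identity gives the critical point theorem. It also extends global optimality, on the same range of $x$, to any nonzero channel transmission and any NOPA loss rate not exceeding the effective pump amplitude. Only the model is taken from \cite{SNlocal}. The description of a feedback loop by a M\"obius transformation is standard \cite{Gough2008,Gough2010}, and the identity used for losses is a matrix form of the classical formula for the Poisson kernel.

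The paper is organized as follows. Section~\ref{sec:prelim} recalls the entanglement criterion and the static NOPA, and Section~\ref{sec:system-model} sets up the network. The proofs are in Section~\ref{sec:optimization}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
We write $\imath=\sqrt{-1}$. The symbols $\cdot^T$, $\cdot^\#$ and $\cdot^*$ stand for the transpose, the entrywise conjugate and the adjoint. The $4\times4$ identity and zero matrices are $I$ and $O$. The Euclidean norm is $\|\cdot\|$, and $\|A\|_F^2=\operatorname{Tr}[A^*A]$. The quadratures of a field $\xi$ are $\xi^q=\xi+\xi^*$ and $\xi^p=(\xi-\xi^*)/\imath$. The quadrature vector of a pair of fields $(\xi,\eta)$ is $[\xi^q,\xi^p,\eta^q,\eta^p]^T$.

\subsection{EPR entanglement between two continuous-mode fields}
Consider a static linear system $\xi_{out}=H\xi$. Here $\xi$ lists the quadratures of independent vacuum inputs, $\xi_{out}$ is the quadrature vector of two outputs, and $H$ is a real matrix. Put
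\begin{equation}
v_+=[1,0,1,0]^T,\qquad v_-=[0,1,0,-1]^T .
\end{equation}
The two-mode squeezing spectra are $V_\pm=\|H^Tv_\pm\|^2$, and the cost function is
\begin{equation}
V=\|H^Tv_+\|^2+\|H^Tv_-\|^2 . \label{eq:V}
\end{equation}
This is \cite[Eq.~(27)]{SNlocal}, whose weight matrix is $M_{1,2}=v_+v_+^T+v_-v_-^T$. The outputs are EPR entangled if $V<4$, and a smaller $V$ means stronger two-mode squeezing \cite{Vitali2006}.

\subsection{The nondegenerate optical parametric amplifier (NOPA)}
A NOPA $G_i$ has an effective pump amplitude $\epsilon$, a mirror damping rate $\gamma$ and a loss rate $\kappa$. Let $x=\epsilon/\gamma\in(0,1]$ and $K=\kappa/\epsilon\geq0$. In the infinite bandwidth limit, the NOPA acts as \cite[Eqs.~(16), (18)]{SNlocal}
\begin{align}
\xi_{out,a,i}&=h_1\xi_{in,a,i}+h_2\xi_{in,b,i}^*+h_3\xi_{loss,a,i}+h_4\xi_{loss,b,i}^*,\nonumber\\
\xi_{out,b,i}&=h_1\xi_{in,b,i}+h_2\xi_{in,a,i}^*+h_3\xi_{loss,b,i}+h_4\xi_{loss,a,i}^*, \label{eq:NOPA}
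\end{align}
where, with $D=(1+Kx)^2-x^2$,
\begin{align}
h_1&=-\frac{1+(1-K^2)x^2}{D}, & h_2&=-\frac{2x}{D},\nonumber\\
h_3&=-\frac{2\sqrt{Kx}\,(1+Kx)}{D}, & h_4&=-\frac{2x\sqrt{Kx}}{D}. \label{eq:h}
\end{align}
We exclude $(x,K)=(1,0)$, where these coefficients are undefined. In all other cases $D>0$.

\section{The system model}
\label{sec:system-model}
The network of \cite{SNlocal} contains two identical NOPAs. The pair of fields $(\xi_{out,a,1},\xi_{out,b,2})$, with quadrature vector $y$, is sent through a $2\times2$ unitary matrix $\tilde S$. It returns as the pair $(\xi_{in,b,1},\xi_{in,a,2})$, with quadrature vector $w$. Each of the four channels contains a beamsplitter modelling transmission loss, with amplitude transmission $\alpha\in(0,1]$ and reflection $\beta=\sqrt{1-\alpha^2}$. There are no delays. The output $\xi_{out}$ is the quadrature vector of $(\xi_{out,b,1},\xi_{out,a,2})$. The dual-NOPA coherent feedback scheme is the choice
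\begin{equation}
\tilde S_{cfb}=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation}

Identify $z\in\mathbb C^2$ with $[\operatorname{Re}z_1,\operatorname{Im}z_1,\operatorname{Re}z_2,\operatorname{Im}z_2]^T\in\mathbb R^4$. The quadrature form $S$ of $\tilde S$ is the real matrix of the map $z\mapsto\tilde Sz$, and $R=\operatorname{diag}(1,-1,1,-1)$ is the matrix of $z\mapsto z^\#$. Both are orthogonal.

Let $\xi_1,\xi_2,\xi_3$ be the quadrature vectors of the vacuum pairs
\[
(\xi_{in,a,1},\xi_{in,b,2}),\qquad(\xi_{loss,a,1},\xi_{loss,b,2}),\qquad(\xi_{loss,b,1},\xi_{loss,a,2}),
\]
and let $\xi_4,\xi_5$ be those of the vacuum fields entering the beamsplitters before and after $\tilde S$. By (\ref{eq:NOPA}), the network equations are
\begin{align}
y&=h_2Rw+h_1\xi_1+h_3\xi_2+h_4R\xi_3,\nonumber\\
w&=\alpha S(\alpha y+\beta\xi_4)+\beta\xi_5,\nonumber\\
\xi_{out}&=h_1w+h_2R\xi_1+h_4R\xi_2+h_3\xi_3. \label{eq:network}
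\end{align}
Define
\begin{equation}
s=-\alpha^2h_2=\frac{2\alpha^2x}{D}>0,\qquad U=SR,\qquad P=(I+sU)^{-1}. \label{eq:P}
\end{equation}
Since $U$ is orthogonal, $P$ exists for every $\tilde S$ when $s\neq1$. When $s=1$ the model is undefined at $\tilde S_{cfb}$, because $I+U$ then annihilates $[1,0,-1,0]^T$. We therefore assume $s\ne1$ throughout.

Eliminating $y$ and $w$ from (\ref{eq:network}) gives $\xi_{out}=H[\xi_1^T,\ldots,\xi_5^T]^T$, where
\begin{align}
H&=E+h_1PF, \label{eq:H}\\
E&=\begin{bmatrix}h_2R&h_4R&h_3I&O&O\end{bmatrix},\nonumber\\
F&=\begin{bmatrix}\alpha^2h_1S&\alpha^2h_3S&\alpha^2h_4U&\alpha\beta S&\beta I\end{bmatrix}.\nonumber
\end{align}
This is the matrix in \cite[Eq.~(25)]{SNlocal} up to the order of its columns, which does not affect (\ref{eq:V}). We write $V(\tilde S)$ for the resulting cost.

\section{Optimization of $\tilde S$}
\label{sec:optimization}
In this section we minimize $V(\tilde S)$ over the $2\times2$ unitary matrices. We will see that $V$ is an affine function of
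\begin{equation}
\Phi(\tilde S)=\|P^Tv_+\|^2+\|P^Tv_-\|^2,
\end{equation}
so we begin by minimizing $\Phi$.

\begin{lemma}
\label{lem:triangle}
Let $s>0$ and $s\neq1$. Then $\Phi(\tilde S)\geq4/(1+s)^2$ for every unitary $\tilde S$, with equality if and only if $\tilde S=\tilde S_{cfb}$.
\end{lemma}
\begin{proof}
Let $v$ be $v_+$ or $v_-$ and put $u=P^Tv$, so that $v=u+sU^Tu$. Since $\|U^Tu\|=\|u\|$, the triangle inequality gives
\[
\sqrt2=\|v\|\leq(1+s)\|u\|,
\]
which proves the bound. Equality holds here if and only if $U^Tu=u$. This is equivalent to $Uv=v$, because
\begin{equation}
v-U^Tv=(I+sU^T)(u-U^Tu) \label{eq:fixed}
\end{equation}
and $I+sU^T$ is invertible. In complex notation $U$ is the map $z\mapsto\tilde Sz^\#$, while $v_+$ and $v_-$ are $[1,1]^T$ and $[\imath,-\imath]^T$. So $U$ fixes both vectors if and only if $\tilde S[1,1]^T=[1,1]^T$ and $\tilde S[-\imath,\imath]^T=[\imath,-\imath]^T$, that is, $\tilde S=\tilde S_{cfb}$.
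\end{proof}

We first treat the lossless system, $K=0$ and $\alpha=1$. As in \cite{SNlocal}, we take $x$ below $\sqrt2-1$, the stability threshold of the scheme at finite bandwidth \cite{SNqip}. The following theorem contains \cite[Theorem 4.2]{SNlocal}.

\begin{theorem}
\label{th:ideal}
Let $K=0$, $\alpha=1$ and $x\in(0,\sqrt2-1)$. Then every $2\times2$ unitary matrix $\tilde S$ satisfies
\[
V(\tilde S)\geq4\left(\frac{1-2x-x^2}{1+2x-x^2}\right)^2,
\]
with equality if and only if $\tilde S=\tilde S_{cfb}$.
\end{theorem}
\begin{proof}
Here $s=-h_2=2x/(1-x^2)$, $h_1^2=1+s^2$ and $h_3=h_4=\beta=0$. Only the first block of (\ref{eq:H}) is nonzero, and it equals
\[
-sR+(1+s^2)PS=P\bigl(-s(I+sU)+(1+s^2)U\bigr)R=P(U-sI)R .
\]
Thus, for $v=v_\pm$ and $u=P^Tv$,
\[
\|H^Tv\|^2+\|v\|^2=\|U^Tu-su\|^2+\|u+sU^Tu\|^2=2(1+s^2)\|u\|^2,
\]
since the cross terms cancel. Summing over the two vectors gives $V=2(1+s^2)\Phi-4$. By Lemma~\ref{lem:triangle}, the unique minimizer is $\tilde S_{cfb}$ and the minimum is $4(1-s)^2/(1+s)^2$, which is the stated value.
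\end{proof}

We now allow losses. Multiplying out the blocks of $E$ and $F$ gives
\[
EE^T=c_1I,\qquad FF^T=c_2I,\qquad FE^T=\alpha^2c_3U,
\]
where
\begin{align*}
c_1&=h_2^2+h_3^2+h_4^2,\\
c_2&=\alpha^4(h_1^2+h_3^2+h_4^2)+1-\alpha^4,\\
c_3&=h_1h_2+2h_3h_4 .
\end{align*}
Consequently,
\begin{equation}
HH^T=c_1I+h_1^2c_2PP^T+\alpha^2h_1c_3\,(PU+U^TP^T). \label{eq:HH}
\end{equation}
By (\ref{eq:P}) we have $sPU=I-P$. Multiplying each side by its transpose gives $s^2PP^T=I-P-P^T+PP^T$, and hence the Poisson kernel identity
\begin{equation}
s(PU+U^TP^T)=2I-P-P^T=I-(1-s^2)PP^T. \label{eq:Poisson}
\end{equation}
Substituting (\ref{eq:Poisson}) into (\ref{eq:HH}) and using $\alpha^2/s=-1/h_2$, we obtain $HH^T=\lambda I+\mu PP^T$, where
\begin{equation}
\lambda=c_1-\frac{h_1}{h_2}c_3,\qquad \mu=h_1^2c_2+(1-s^2)\frac{h_1}{h_2}c_3 \label{eq:mu}
\end{equation}
do not depend on $\tilde S$. By (\ref{eq:V}),
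\begin{equation}
V(\tilde S)=4\lambda+\mu\,\Phi(\tilde S). \label{eq:affine}
\end{equation}
This yields the next theorem, whose first part is \cite[Theorem 4.1]{SNlocal}.

\begin{theorem}
\label{th:losses}
Let $x,\alpha\in(0,1]$ and $K\geq0$, with $(x,K)\neq(1,0)$ and $s\neq1$.
\begin{enumerate}
\item[(i)] The matrix $\tilde S_{cfb}$ is a critical point of $V$ on the group of $2\times2$ unitary matrices.
\item[(ii)] If also $s<1$ and $(K^2-1)x^2<1$, then $\tilde S_{cfb}$ is the unique global minimizer of $V$ on this group. These two conditions hold whenever $x<\sqrt2-1$ and $K\leq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\Phi$ is smooth on the unitary group, and by Lemma~\ref{lem:triangle} it attains its minimum at $\tilde S_{cfb}$. Its differential therefore vanishes there, and (\ref{eq:affine}) gives (i).

If $(K^2-1)x^2<1$, then (\ref{eq:h}) shows that $h_1<0$, $h_2<0$ and $h_3h_4\geq0$, so $c_2$, $c_3$ and $h_1/h_2$ are positive. If also $s<1$, then $\mu>0$ by (\ref{eq:mu}), and $V$ has the same unique minimizer as $\Phi$. Finally, $K\leq1$ gives $(K^2-1)x^2\leq0$, and $x<\sqrt2-1$ gives $s\leq2x/(1-x^2)<1$.
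\end{proof}

All the cases in Tables 1 and 2 of \cite{SNlocal} have $K<0.05$, so in each of them $\tilde S_{cfb}$ is globally optimal on the whole interval $(0,\sqrt2-1)$. Some restriction on $K$ is needed in (ii): if $(K^2-1)x^2=1$, then $h_1=0$ and $V$ is constant.

The Hessian calculation in \cite{SNlocal} also shows that the minimum is nondegenerate. We recover this by keeping the remainder in the triangle inequality. With $u$ and $v$ as in the proof of Lemma~\ref{lem:triangle}, expanding the squares and then using (\ref{eq:fixed}) gives
\[
(1+s)^2\|u\|^2-\|v\|^2=s\|u-U^Tu\|^2\geq\frac{s}{(1+s)^2}\|Uv-v\|^2 .
\]
The vectors $Uv_\pm-v_\pm$ are the images under $\tilde S-\tilde S_{cfb}$ of $[1,1]^T$ and $[-\imath,\imath]^T$, which are orthogonal in $\mathbb C^2$ and have length $\sqrt2$. The squared norms of these images therefore add up to $2\|\tilde S-\tilde S_{cfb}\|_F^2$. Under the assumptions of Theorem~\ref{th:losses}(ii), it follows that
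\begin{equation}
V(\tilde S)-V(\tilde S_{cfb})\geq\frac{2\mu s}{(1+s)^4}\,\|\tilde S-\tilde S_{cfb}\|_F^2 \label{eq:growth}
\end{equation}
for all unitary $\tilde S$. In particular, the Hessian along the unitary group is positive definite at $\tilde S_{cfb}$.

Without losses, $\mu=2(1+s^2)$ and the constant in (\ref{eq:growth}) equals
\[
\frac{8x(1-x^2)(1+x^2)^2}{(1+2x-x^2)^4},
\]
which agrees with the eigenvalue $e_1$ in \cite[Eq.~(40)]{SNlocal}. The restriction $x>\sqrt5-2$ arises there from requiring the full $8\times8$ matrix to be positive definite. That condition is sufficient for a local minimum but not necessary, since it also tests directions that are not tangent to the unitary group.

\section{Conclusion}
\label{sec:conclusion}
This paper has derived the optimality theorem of Shi and Nurdin from the triangle inequality. For two identical infinite bandwidth NOPAs coupled by a $2\times2$ unitary matrix, the cost $V$ is an affine function of $\Phi$, and $\Phi$ is minimized only by $\tilde S_{cfb}$. Hence $\tilde S_{cfb}$ is a critical point whenever the model is well defined. It is the unique global minimizer when $0<x<\sqrt2-1$, $0<\alpha\leq1$ and $0\leq K\leq1$. For these parameters, the question in \cite{SNlocal} of whether another $2\times2$ scattering matrix gives better EPR entanglement thus has a negative answer. The results do not cover nonzero frequencies at finite bandwidth, unequal NOPAs, or the larger class of networks in \cite{SNacc}.

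\end{document}
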